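# Lossless Robust $\mathcal H_2$ Design from Prior Knowledge and Finitely Many Samples with Tightly Bounded Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berberich, Scherer and Allgöwer gave a sufficient linear matrix inequality (LMI) for robust $\mathcal H_2$ state feedback from prior knowledge and noisy data. We give an LMI of polynomial size which is feasible whenever theirs is. Almost surely, it becomes necessary and sufficient after finitely many samples, at any noise level and without restriction to a common Lyapunov function. This holds for independent disturbances whose density is bounded above and below on the known infinity-norm or Euclidean ball. We require a bounded, exciting and mixing experiment, an identifiable true parameter in the interior of the prior set, and a regular linear-quadratic problem with a nondegenerate cost gradient. For infinity-norm bounds, the required data length is polynomial in the dimensions, the conditioning of the problem and the inverse failure probability. For nondegenerate unstructured plants of order at least two, we also show that one multiplier per sample leaves a gap that never closes and that, under infinity-norm bounds, every common quadratic Lyapunov function leaves a positive gap for all long experiments.

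## I. Introduction

A noisy experiment and some prior knowledge determine a set of possible plants. Robust data-driven design seeks one controller with a performance guarantee for the whole set. Theorem 1 of Berberich, Scherer and Allgöwer [1] provides such a guarantee for the $\mathcal H_2$-norm by adding multipliers from both sources of information. The condition is only sufficient. Its authors leave open how large the relaxation gap is and what parameter-dependent Lyapunov functions could gain. We answer both questions for long experiments with tight pointwise noise bounds.

*Related work*

For a single quadratic matrix bound on the noise, the matrix S-lemma is exact within the class of common quadratic Lyapunov functions [2]. Huang, Camlibel and van Waarde [3] recently extended this to Frobenius norm bounds. They point out that no tractable necessary and sufficient condition is known for pointwise Euclidean bounds. Pointwise bounds are usually treated with one multiplier per sample [1], [4], or by outer approximation [3], [5]. For polytopes, vertex conditions are exact for common Lyapunov functions [1], [6], but their size can be exponential. Sum-of-squares methods [7], [8] rely on hierarchies of growing degree. Error bounds and a posteriori exactness tests for robust LMI relaxations appear in [9], [10].

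Our LMI is assembled from known tools: the slack variable of de Oliveira, Geromel and Bernussou [11], and the degree-zero certificates of Scherer and Hol [7], also known as the matricial relaxation [12]. The new part is its exactness. That the consistent set shrinks at a rate close to $1/N$ is known from set membership identification [13], [14], but shrinkage alone gives only approximate optimality. We need a geometric property resembling the multiplier and slack gaps in the smoothed analysis of linear programs [15], [16]. To obtain it we use quadratic regularization [17], which is studied for random objectives in [18]. Here the objective is fixed, and the constraint normals are structured and come from one trajectory.

*Contribution*

Theorem 1 gives a design LMI which contains that of [1] and whose size is linear in the data length under pointwise bounds. Theorem 2 considers exactly described sets of small radius $\rho$ around a regular plant. It shows that the gap is $O(\rho^2)$, and that it is zero if the set has a sufficiently sharp corner in the direction of increasing cost.

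Theorem 3 is the main result. Under Assumptions 1–3 and a condition on the cost gradient, random data almost surely produce such a corner from some length on. The LMI then attains the optimal worst-case performance over all state-feedback gains. Proposition 1 gives lower bounds on the gap of earlier designs for unstructured plants.

*Outline*

Section II states the problem, and Section III introduces the certificates. The design is given in Section IV and its exactness in Section V. Section VI treats earlier designs. The probabilistic lemmas are proved in the Appendix.

*Notation*

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbf e_i$ for unit vectors, and $\mathrm{He}(Y)=Y+Y^\top$. Blocks implied by symmetry are denoted by $\star$. The total variation distance $d_{\rm TV}$ is the largest difference between the probabilities of an event.

## II. Problem setup

As in [1], consider
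$$x_{k+1}=Ax_k+Bu_k+B_dd_k+B_w\Delta_{\rm tr}z_k,\qquad z_k=C_zx_k+D_zu_k,\qquad e_k=C_ex_k+D_{eu}u_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $d_k\in\mathbb R^{n_d}$ and $B_d$ of full column rank. Only $\Delta_{\rm tr}\in\boldsymbol\Delta_{\rm prior}$ is unknown. We observe $N$ transitions generated by an unknown disturbance sequence from a known set. Let $\boldsymbol\Delta_{\rm com}$ consist of all $\Delta\in\boldsymbol\Delta_{\rm prior}$ that explain the data with an admissible disturbance.

Let $\theta\mapsto\Delta(\theta)$, $\theta\in\mathbb R^p$, be an injective affine map whose range contains $\boldsymbol\Delta_{\rm com}$. Define
$$\Theta=\{\theta\mid\Delta(\theta)\in\boldsymbol\Delta_{\rm com}\},\qquad [A(\theta)\ \ B(\theta)]=[A\ \ B]+B_w\Delta(\theta)[C_z\ \ D_z].$$
For $u=Kx$, put $\mathcal A(\theta)=A(\theta)+B(\theta)K$ and $\mathcal C=C_e+D_{eu}K$. Let $J(K,\theta)$ be the squared $\mathcal H_2$-norm of $d\mapsto e$, with $J=\infty$ if $\mathcal A(\theta)$ is not Schur. With $J^*(\theta)=\inf_KJ(K,\theta)$, set
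$$\gamma_{\rm opt}^2=\inf_K\sup_{\theta\in\Theta}J(K,\theta),\qquad\gamma_{\rm lb}^2=\sup_{\theta\in\Theta}J^*(\theta).$$
The lower bound $\gamma_{\rm lb}\le\gamma_{\rm opt}$ allows the gain to depend on the plant.

*Description of the consistent plants*

**Assumption 1.** We are given an LMI-representable convex cone $\mathbf P\ni0$ such that
$$\begin{bmatrix}(B_w\Delta(\theta))^\top\\I\end{bmatrix}^\top P\begin{bmatrix}(B_w\Delta(\theta))^\top\\I\end{bmatrix}\succeq0\quad\text{for all }P\in\mathbf P,\ \theta\in\Theta.$$
We are also given affine symmetric matrix functions $F_1,\dots,F_\ell$ with $\Theta\subseteq\bar\Theta:=\{\theta\mid F_j(\theta)\succeq0\ \forall j\}$.

The combined multipliers of [1] form such a cone, and $\ell=0$ is allowed. With $d_k(\theta)=B_d^\dagger(x_{k+1}-A(\theta)x_k-B(\theta)u_k)$, pointwise infinity-norm and Euclidean bounds read, respectively,
$$\bar d\pm\mathbf e_i^\top d_k(\theta)\ge0\quad\text{and}\quad\begin{bmatrix}\bar dI&d_k(\theta)\\\star&\bar d\end{bmatrix}\succeq0.\tag{1}$$
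Norm bounds on blocks of $\Delta$ have the same form.

Theorem 1 of [1] guarantees $J(K,\theta)<\gamma^2$ on $\Theta$ if there are $\mathcal X\succ0$ and $P\in\mathbf P$ such that $\operatorname{tr}(\mathcal C\mathcal X\mathcal C^\top)<\gamma^2$ and, for all $(v,w)\ne0$,
$$v^\top(B_dB_d^\top-\mathcal X)v+\big|\mathcal X^{1/2}\big((A+BK)^\top v+(C_z+D_zK)^\top w\big)\big|^2+\begin{bmatrix}w\\v\end{bmatrix}^\top P\begin{bmatrix}w\\v\end{bmatrix}<0.\tag{2}$$
Let $\gamma_{\rm mult}$ be the infimum of these $\gamma$.

*Regularity of the true plant*

**Assumption 2.** At the true parameter $\theta_{\rm tr}$, the Riccati equation of the $\mathcal H_2$ problem has a stabilizing solution $Q$ with $\Omega:=D_{eu}^\top D_{eu}+B(\theta_{\rm tr})^\top QB(\theta_{\rm tr})\succ0$. For the associated gain $K^*$ and closed-loop matrix $\mathcal A^*$, the pair $(\mathcal A^*,B_d)$ is controllable.

By the implicit function theorem, $Q$, $\Omega$ and $K^*$ extend smoothly to a neighborhood of $\theta_{\rm tr}$ on which the assumption persists. There, completion of squares gives $\mathcal C^\top\mathcal C+\mathcal A^\top Q\mathcal A-Q=(K-K^*)^\top\Omega(K-K^*)$ for all $K$. Hence $J^*=\operatorname{tr}(B_d^\top QB_d)$, and for every symmetric $X$,
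$$\operatorname{tr}(\mathcal CX\mathcal C^\top)=J^*+\operatorname{tr}\big(Q(X-B_dB_d^\top-\mathcal AX\mathcal A^\top)\big)+\operatorname{tr}\big(\Omega(K-K^*)X(K-K^*)^\top\big).\tag{3}$$
We write $g=\nabla J^*(\theta_{\rm tr})$.

*The experiment*

The next assumption concerns exactness only. The robust guarantee does not depend on it. Let $\zeta_k=(x_k,u_k)$, and let $\mathcal F_k$ be generated by $\zeta_0,\dots,\zeta_k,d_0,\dots,d_{k-1}$.

**Assumption 3.** The known noise bound is $\|d_k\|\le\bar d$ for all $k$, in the infinity norm or the Euclidean norm, and the corresponding constraints (1) are among the $F_j$. For some $\Lambda\ge2$, the following holds.

1. The parametrization does not depend on $N$, and $\theta_{\rm tr}$ is interior to $\{\theta\mid\Delta(\theta)\in\boldsymbol\Delta_{\rm prior}\}$. For an injective linear map $E$,
$$[A(\theta)\ \ B(\theta)]-[A(\theta_{\rm tr})\ \ B(\theta_{\rm tr})]=B_dE(\theta-\theta_{\rm tr}).$$
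2. The $d_k$ are identically distributed, and $d_k$ is independent of $\mathcal F_k$. Its density lies between $\Lambda^{-1}$ and $\Lambda$ times the uniform density on $\{\|d\|\le\bar d\}$.
3. We have $|\zeta_k|\le\Lambda$. There is a probability law $\mu$ such that, for all $k$, $h$ and $y$,
$$d_{\rm TV}\big(\mathrm{law}(\zeta_{k+h}\mid\mathcal F_k),\mu\big)\le\Lambda e^{-h/\Lambda},\qquad d_{\rm TV}\big(\mu,\mu(\cdot-y)\big)\le\Lambda|y|.$$

Item 1 allows any identifiable affine structure, including repeated parameters. If $n_d<n$, the part of the data equation outside $\operatorname{im}B_d$ is noise-free. Once the $\zeta_k$ span $\mathbb R^{n+m}$, it fixes an affine constraint, which we build into $\Delta(\cdot)$.

**Example 1.** Let the true plant be controllable, let $x_0=0$, and apply $u_k=K_0x_k+u_k^0$. Here $K_0$ is stabilizing, and the $u_k^0$ are independent, uniform on a box, and independent of the disturbances. Then item 3 holds for some $\Lambda$, with $\mu$ the stationary law.

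Indeed, for $h>n$, the conditional law of $\zeta_{k+h}$ is that of a surjective linear image of the last $n+1$ excitation inputs plus an independent term. It is therefore Lipschitz in total variation under shifts. Replacing $x_{k+1}$ by a stationary state shifts it by an exponentially small amount. The excitation may be arbitrarily weak compared with $\bar d$.

## III. Affine certificates from prior knowledge and data

For a matrix $S$ with $s\times s$ blocks $S_{ab}$, let $(S,F)=\sum_{a,b}F_{ab}S_{ab}$. Following [7], define the cone of affine $s\times s$ matrix functions
$$\mathbf H_s=\Big\{S_0+\sum_{j=1}^\ell\big(S_j,F_j(\theta)\big)\ \Big|\ S_0,\dots,S_\ell\succeq0\Big\}.$$
Membership is an LMI constraint. Since $(S,ff^\top)=(f\otimes I)^\top S(f\otimes I)$, every member is positive semidefinite on $\bar\Theta$. We use two standard facts.

**Lemma 1.** Let $\bar\Theta$ be nonempty and bounded.

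(a) Every affine scalar function that is positive on $\bar\Theta$ belongs to $\mathbf H_1$.

(b) If an affine $H$ is positive definite at the vertices of a $p$-simplex containing $\bar\Theta$, then $H\in\mathbf H_s$.

*Proof.* The dual cone of $\mathbf H_1$ consists of the $(t,\theta)$ with $t\ge0$ that satisfy the homogenized constraints. By boundedness, $t=0$ forces $\theta=0$. The closure of $\mathbf H_1$ therefore consists of all affine functions that are nonnegative on $\bar\Theta$. Positive functions are interior points of this closure, so they belong to $\mathbf H_1$.

For (b), enlarge the simplex slightly so that its barycentric coordinates $\alpha_i$ are positive on $\bar\Theta$, while $H$ remains positive definite at its vertices $\theta^i$. Then $H=\sum_i\alpha_iH(\theta^i)$. Take the Kronecker product of the matrices certifying $\alpha_i\in\mathbf H_1$ with $H(\theta^i)$, and sum over $i$. ∎

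## IV. Robust controller design

The decision variables are affine symmetric matrix functions $X(\theta)$, $W(\theta)$, constant matrices $G$, $L$, $T$, a multiplier $P\in\mathbf P$, and a scalar $\varepsilon>0$. With $\Pi=\begin{bmatrix}0&I&0\\I&0&0\end{bmatrix}$, define
$$H_1=\begin{bmatrix}X-B_dB_d^\top-\varepsilon I&0&AG+BL\\0&0&C_zG+D_zL\\\star&\star&G+G^\top-X\end{bmatrix}-\Pi^\top P\Pi+\mathrm{He}\Big(T\begin{bmatrix}(B_w\Delta(\theta))^\top&-I&0\end{bmatrix}\Big),$$
$$H_2=\begin{bmatrix}W&C_eG+D_{eu}L\\\star&G+G^\top-X\end{bmatrix},\qquad H_3=\gamma^2-\varepsilon-\operatorname{tr}W.$$
The design condition is
$$H_1,\ H_2,\ H_3\ \text{belong to the cones }\mathbf H_s\text{ of the respective sizes.}\tag{4}$$
This is an LMI in all variables, including $\gamma^2$. Apart from the description of $\mathbf P$, its size is linear in $\ell$ and polynomial in the dimensions. Let $\gamma_{\rm new}$ be the infimum of all feasible $\gamma$.

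**Theorem 1.** Suppose Assumption 1 holds. If (4) is feasible, then $G$ is invertible and $K=LG^{-1}$ satisfies $J(K,\theta)<\gamma^2$ for all $\theta\in\Theta$. Moreover,
$$\gamma_{\rm lb}\le\gamma_{\rm opt}\le\gamma_{\rm new}\le\gamma_{\rm mult}.$$

*Proof.* Fix $\theta\in\Theta$ and evaluate $H_1\succeq0$ on vectors $(v,(B_w\Delta(\theta))^\top v,y)$. The term with $T$ vanishes, and the quadratic form of $P$ is nonnegative. Thus
$$\hat H_1:=\begin{bmatrix}X-B_dB_d^\top-\varepsilon I&A(\theta)G+B(\theta)L\\\star&G+G^\top-X\end{bmatrix}\succeq0.$$
In particular $G+G^\top\succeq X\succeq\varepsilon I$, so $G$ is invertible. Multiply $\hat H_1$ by $[I\ \ {-\mathcal A}]$ and its transpose, and $H_2$ by $[I\ \ {-\mathcal C}]$ and its transpose. This gives
$$X\succeq\mathcal AX\mathcal A^\top+B_dB_d^\top+\varepsilon I,\qquad W\succeq\mathcal CX\mathcal C^\top.$$
Hence $\mathcal A$ is Schur and $J(K,\theta)\le\operatorname{tr}W<\gamma^2$.

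Given a solution of the conditions of [1], take $X=G=\mathcal X$, $L=K\mathcal X$, $W=\mathcal C\mathcal X\mathcal C^\top$, $T=0$ and a small $\varepsilon$. By (2) and Schur complements, all three $H_i$ are constant and positive semidefinite. ∎

For $P=0$ and $T^\top=[0\ \ 0\ \ C_zG+D_zL]$, the matrix $H_1$ equals $\hat H_1$ padded with zeros. It therefore suffices to certify $\hat H_1$ in place of $H_1$.

## V. Tight design conditions

**Definition 1.** The design is *lossless* if, for every $\gamma>0$, the following statements are equivalent.

1. The LMI (4) is feasible.
2. Some gain $K$ satisfies $J(K,\theta)<\gamma^2$ for all $\theta\in\Theta$.
3. For every $\theta\in\Theta$, some gain $K$ satisfies $J(K,\theta)<\gamma^2$.

In this case $\gamma_{\rm new}=\gamma_{\rm opt}=\gamma_{\rm lb}$.

### A. A geometric condition

Call a point $\theta^\circ$ of a set *$\sigma$-sharp* if $g^\top(\theta^\circ-\theta)\ge\sigma|\theta^\circ-\theta|$ for all $\theta$ in that set.

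**Theorem 2.** Suppose Assumptions 1 and 2 hold. There are $\rho_0,c_0>0$, depending only on the true plant and the parametrization, with the following properties. Let $\bar\Theta=\Theta$ lie in the ball of radius $\rho\le\rho_0$ around $\theta_{\rm tr}$.

(a) We have $\gamma_{\rm new}^2\le\gamma_{\rm lb}^2+c_0\rho^2$.

(b) If $\Theta$ has a $\sqrt{c_0\rho}$-sharp point $\theta^\circ$, then the design is lossless, $\gamma_{\rm opt}^2=J^*(\theta^\circ)$, and $K^*(\theta^\circ)$ is an optimal robust gain.

*Proof.* Let $\theta^\circ$ range over a small compact ball around $\theta_{\rm tr}$. All constants below are uniform on this ball. Put $K=K^*(\theta^\circ)$, $\delta=\theta-\theta^\circ$ and $\mathcal A(\theta)=\mathcal A^\circ+\mathcal A'(\delta)$. Define $X^\circ\succ0$, $X'(\delta)$ and $X_I$ as the solutions of $Y-\mathcal A^\circ Y\mathcal A^{\circ\top}=R$ for
$$R=B_dB_d^\top,\qquad R=\mathrm{He}\big(\mathcal A'(\delta)X^\circ\mathcal A^{\circ\top}\big),\qquad R=I,$$
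respectively. The function $J(K,\cdot)-J^*$ has a minimum at $\theta^\circ$. Hence $\operatorname{tr}(\mathcal CX'(\delta)\mathcal C^\top)=\nabla J^*(\theta^\circ)^\top\delta$.

For an affine scalar function $\beta$, choose
$$G=X^\circ,\quad L=KG,\quad Y=X'(\delta)+\beta X_I,\quad X=X^\circ+Y,\quad W=\mathcal CX\mathcal C^\top+\beta I.$$
Congruence with $\begin{bmatrix}I&-\mathcal A^\circ\\0&I\end{bmatrix}$ and $\begin{bmatrix}I&-\mathcal C\\0&I\end{bmatrix}$ turns $\hat H_1$ and $H_2$ into
$$\begin{bmatrix}(\beta-\varepsilon)I&\mathcal A'(\delta)X^\circ+\mathcal A^\circ Y\\\star&X^\circ-Y\end{bmatrix},\qquad\begin{bmatrix}\beta I&\mathcal CY\\\star&X^\circ-Y\end{bmatrix}.$$
Choose $c_1$ such that $X^\circ\succeq2I/c_1$, and such that $Y$ and both off-diagonal blocks have norm at most $c_1(|\delta|+|\beta|)$. For small $\delta$ and $\beta\ge0$, both matrices are positive definite if $\beta-\varepsilon>c_1^3(|\delta|+\beta)^2$. This holds for $\beta=4c_1^3|\delta|^2+3\varepsilon$ whenever $|\delta|$ and $\varepsilon$ are below a fixed threshold.

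Now let $\Sigma\supseteq\Theta$ be a simplex whose vertices lie within this threshold of $\theta^\circ$. Let $q$ be the affine function that equals $|\theta-\theta^\circ|^2$ at the vertices, and set $\beta=4c_1^3q+3\varepsilon$. Lemma 1(b) certifies $\hat H_1$ and $H_2$. Applying Lemma 1(a) to $H_3$ and letting $\varepsilon\to0$ gives
$$\gamma_{\rm new}^2\le J^*(\theta^\circ)+\max_{\theta\in\Theta}\big[\nabla J^*(\theta^\circ)^\top\delta+c_2q(\theta)\big]\tag{5}$$
for a constant $c_2$. Let $c_3$ be a Lipschitz constant of $\nabla J^*$ on the ball.

For (a), take $\theta^\circ=\theta_{\rm tr}$ and a regular simplex with this center and inradius $\rho$. Then $q=p^2\rho^2$. Taylor's theorem and (5) give $\gamma_{\rm new}^2\le\gamma_{\rm lb}^2+(c_3+c_2p^2)\rho^2$.

For (b), put $\sigma=\sqrt{c_0\rho}$. If $\Theta$ is a single point, the claim follows from (a) with $\rho\to0$. Otherwise $\sigma\le|g|$. On $\Theta$, the depth $t=-g^\top\delta/|g|$ satisfies $\sigma|\delta|/|g|\le t\le2\rho$. Thus $\Theta$ lies in the cone with apex $\theta^\circ$ over a $(p-1)$-dimensional ball of radius $2\rho|g|/\sigma$ at depth $2\rho$.

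Circumscribe a regular simplex about this ball and join it to $\theta^\circ$. The vertices of the resulting $\Sigma$ lie within $2p\rho|g|/\sigma$ of $\theta^\circ$, which is below the threshold if $\rho_0$ is small. On $\Theta$,
$$q\le\Big(\frac{2p\rho|g|}{\sigma}\Big)^2\frac t{2\rho}=\frac{2p^2|g|}{c_0}(-g^\top\delta),\qquad(\nabla J^*(\theta^\circ)-g)^\top\delta\le c_3\rho|\delta|\le\frac{c_3|g|}{c_0}(-g^\top\delta).$$
For $c_0\ge(c_3+2c_2p^2)|g|$, the maximum in (5) is therefore zero. Hence (4) is feasible, with gain $K^*(\theta^\circ)$, whenever $\gamma^2>J^*(\theta^\circ)$. Statement 3 of Definition 1 implies this inequality, and Theorem 1 gives the other implications. ∎

**Remark 1.** A small radius alone does not make the problem easy. Let $B(\theta)=0$, $B_d=I$, $e=(x,u)$ and $A(\theta)=v(\theta)\mathbf e_1^\top$. Here $v(\theta)=(0,1+\theta_0,\mathcal I\theta')$, and $\mathcal I$ is the oriented edge-vertex incidence matrix of a graph. On the box $\|(\theta_0,\theta')\|_\infty\le\rho$,
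$$\gamma_{\rm opt}^2=n+(1+\rho)^2+4\rho^2\,\mathrm{maxcut}.$$
Computing $\gamma_{\rm opt}$ is thus NP-hard however small $\rho$ is.

### B. Exactness after finitely many samples

For infinity-norm bounds we need the following condition.

**(G)** No nonzero subspace of the form $\{\delta\mid\text{a prescribed set of rows of }E(\delta)\text{ vanishes}\}$ is orthogonal to $g$.

This excludes $g$ from finitely many proper subspaces. For unstructured plants with $B_d=I$, the gradient is $2Q\mathcal A^*X^*[I\ \ K^{*\top}]$, where $X^*$ is the optimal controllability Gramian. Then (G) says that no row of $Q\mathcal A^*$ is zero.

Condition (G) yields a number $\kappa>0$ such that, for every unit vector $\delta$, some $\delta'$ satisfies
$$g^\top\delta'\ge\kappa,\qquad|E(\delta')^\top\mathbf e_i|\le|E(\delta)^\top\mathbf e_i|\quad\text{for all }i.\tag{6}$$
To see this, choose $\delta'$ with $g^\top\delta'>0$ such that $E(\delta')$ vanishes on the zero rows of $E(\delta)$. After scaling down, this $\delta'$ works on a neighborhood of $\delta$, and the unit sphere is compact.

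From now on, enlarge $\Lambda$ so that it also bounds

- the dimensions $n+m$ and $p$;
- $\bar d^{\pm1}$, $|g|$, $c_0$, $1/\rho_0$ and, under (G), $1/\kappa$;
- the norms of $E$ and of its inverse on its range;
- the inverse distance from $\theta_{\rm tr}$ to the boundary of the prior set.

**Theorem 3.** Suppose Assumptions 1–3 hold.

(a) For the infinity norm, assume (G). There is an absolute constant $C$ such that, for every $N$,
$$\mathbb P\big(\text{the design is lossless for all data lengths }N'\ge N\big)\ge1-\Lambda^CN^{-1/7}.$$

(b) For the Euclidean norm, assume $g\ne0$. Almost surely, the design is lossless for all sufficiently large data lengths.

In both cases, almost surely, the LQR gain of a worst consistent plant is eventually an optimal robust gain, and $\gamma_{\rm new}^2-J^*(\theta_{\rm tr})=O(\log N/N)$.

We prepare the proof with three lemmas. Translate and rescale so that $\theta_{\rm tr}=0$ and $\bar d=1$, replacing $\Lambda$ by $\Lambda^2$. Sample $k$ then imposes $\|d_k-E(\theta)\zeta_k\|\le1$. Write $f\lesssim f'$ if $f\le(\Lambda\log N)^Cf'$ for an absolute $C$. We may assume that $N$ exceeds any fixed power of $\Lambda$. For an absolute constant $C_1$ chosen below, put
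$$\rho=\Lambda^{C_1}\frac{\log N}N,\qquad b_0=\Lambda^2\rho.$$

Call a sample *critical* if $\|d_k\|>1-b_0$. Its probability $\pi$ lies in $[b_0/\Lambda,\Lambda^2b_0]$. The other samples and the prior impose no restriction on the ball $|\theta|\le\rho$.

An *ideal sample* of size $j$ consists of $j$ independent pairs $(\zeta_i,d_i)$, where $\zeta_i\sim\mu$ and, independently, $d_i$ has the law of a critical disturbance. We consider sizes in $\mathcal J=[N\pi/2,4N\pi]$, so that $j\lesssim1$.

Let $\nu_i$ be the outer unit normal of the noise ball at $d_i/\|d_i\|$. Define $a_i\in\mathbb R^p$ and $b_i$ by
$$a_i^\top\theta=-\nu_i^\top E(\theta)\zeta_i,\qquad b_i=1-\|d_i\|.$$
Then $|a_i|\le\Lambda^2$. Since $\nu_i^\top d_i=\|d_i\|$ and $\nu_i^\top w\le\|w\|$ for all $w$,
$$\Theta':=\{\theta\mid\|d_i-E(\theta)\zeta_i\|\le1\ \forall i\}\ \subseteq\ \mathcal P:=\{\theta\mid a_i^\top\theta\le b_i\ \forall i\}.$$

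**Lemma 2.** The constant $C_1$ can be chosen so that the following holds.

(a) For $j\in\mathcal J$, let $\mathcal B_j$ be a measurable set of lists of $j$ samples. Except with probability at most
$$\frac{(\Lambda\log N)^C}N+\sum_{j\in\mathcal J}\mathbb P(\text{an ideal sample of size }j\text{ lies in }\mathcal B_j),$$
for every data length in $[N,2N]$ the critical samples form a list of some size $j\in\mathcal J$ outside $\mathcal B_j$.

(b) For an ideal sample of size $j\in\mathcal J$, we have $\mathcal P\subseteq\{|\theta|<\rho\}$ except with probability at most $1/N$.

**Lemma 3.** In case (a) of Theorem 3, the set $\Theta'$ of an ideal sample of size $j\in\mathcal J$ has a $\sqrt{c_0\rho}$-sharp point, except with probability $\lesssim N^{-1/6}$.

**Lemma 4.** In case (b), the same holds except with probability $O(N^{-1/(4p)}\log^pN)$, with a constant depending on the problem.

*Proof of Theorem 3.* Let $\mathcal B_j$ contain the lists for which $\mathcal P\not\subseteq\{|\theta|<\rho\}$ or $\Theta'$ has no $\sqrt{c_0\rho}$-sharp point. If the critical samples avoid $\mathcal B_j$, then $\Theta\subseteq\bar\Theta\subseteq\Theta'\subseteq\Theta$, and Theorem 2(b) applies.

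In case (a), Lemmas 2 and 3 bound the probability of a failure in $[N,2N]$ by $(\Lambda\log N)^CN^{-1/6}$. Summing over $N,2N,4N,\dots$ gives the stated estimate with a larger $C$. In case (b), Lemmas 2 and 4 give probabilities that are summable along $N=2^l$, so the Borel–Cantelli lemma applies. The last assertions follow from Theorem 2(b) and $|\theta^\circ|<\rho$. ∎

**Remark 2.** The condition $g\ne0$ cannot be dropped. For $x_{k+1}=\theta x_k+u_k+d_k$ and $e=x$, we have $J^*\equiv1$. If $\Theta$ is an interval of half-width $r\in(0,1)$, then $\gamma_{\rm opt}^2=1/(1-r^2)>\gamma_{\rm lb}^2$.

## VI. Conservatism of earlier designs

Consider unstructured plants with $n\ge2$. Thus $A=0$, $B=0$, $B_w=B_d=I$, $z=(x,u)$, and $\theta$ lists the entries of $\Delta$. Let the prior be the spectral norm bound $\|\Delta\|_2\le\bar\Delta$, satisfied strictly by $\Delta_{\rm tr}$, and let $|z_k|\le\bar z$.

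For a Euclidean noise bound $\bar d_2$, the norm-bound and diagonal multipliers of [1] make the last term in (2) equal to
$$\lambda_{\rm p}(\bar\Delta^2|v|^2-|w|^2)+\sum_k\lambda_k\big(\bar d_2^2|v|^2-(x_{k+1}^\top v-z_k^\top w)^2\big),\qquad\lambda_{\rm p},\lambda_k\ge0.\tag{7}$$
A *common Lyapunov certificate* for $\gamma$ is a gain $K$ together with a constant matrix $\mathcal X\succ0$ or $\mathcal Y\succ0$ such that, on all of $\Theta$,
$$R(\theta):=\mathcal X-I-\mathcal A\mathcal X\mathcal A^\top\succ0,\qquad\operatorname{tr}(\mathcal C\mathcal X\mathcal C^\top)<\gamma^2,\tag{8}$$
or
$$R(\theta):=\mathcal Y-\mathcal C^\top\mathcal C-\mathcal A^\top\mathcal Y\mathcal A\succ0,\qquad\operatorname{tr}\mathcal Y<\gamma^2.\tag{9}$$
Every choice of multipliers in [1] yields (8), including the convex hull multipliers. The design in [2] uses (9).

**Proposition 1.** In this setting, suppose Assumption 2 holds with $Q\succ0$.

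(a) Let
$$\vartheta=\min\Big\{\frac{(n-1)\bar d_2^2}{\bar z^2},\ \frac{n\bar\Delta^2-|\Delta_{\rm tr}|^2}{n+m}\Big\}.$$
With the multipliers (7), $\gamma_{\rm mult}^2\ge J^*(\theta_{\rm tr})+n\vartheta\lambda_{\min}(Q)$ for every data length. If $\vartheta\ge1$, then (2) is infeasible for every data length.

(b) Let the noise bound be $\|d_k\|_\infty\le\bar d$, and let $\mathcal A^*\ne0$. Put $r=\min_k(\bar d-\|d_k\|_\infty)/\bar z$. There is $c>0$ such that, if $\Theta$ lies in a ball of sufficiently small radius $\rho$ around $\theta_{\rm tr}$, every common Lyapunov certificate satisfies $\gamma^2\ge\gamma_{\rm lb}^2+cr^2/\rho$.

*Proof.* (a) Set $v=0$ in (2) and take the trace of the resulting matrix inequality. This gives
$$\operatorname{tr}\mathcal X\le(n+m)\lambda_{\rm p}+\bar z^2\sum_k\lambda_k.$$
Setting $w=\Delta_{\rm tr}^\top v$ instead gives, with $R$ from (8),
$$R(\theta_{\rm tr})\succ\lambda_{\rm p}(\bar\Delta^2I-\Delta_{\rm tr}\Delta_{\rm tr}^\top)+\sum_k\lambda_k(\bar d_2^2I-d_kd_k^\top)\succeq0.$$
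Hence $\operatorname{tr}R(\theta_{\rm tr})\ge\vartheta\operatorname{tr}\mathcal X\ge n\vartheta$, and (3) gives the bound. Since $\operatorname{tr}R(\theta_{\rm tr})<\operatorname{tr}\mathcal X$, feasibility requires $\vartheta<1$.

(b) For small $\rho$ the prior is inactive. Then $\Theta$ is a product of sets for the rows of $\Delta$, each containing the ball of radius $r\le\rho$ around the true row. Let $\theta^\circ$ maximize $J^*$ on $\Theta$, and put $\xi=\gamma^2-J^*(\theta^\circ)$. We may assume $\xi<\rho$.

In case (8), apply (3) at $\theta^\circ$ with $X=\mathcal X\succeq I$. In case (9), apply it to the controllability Gramian $X\succeq I$ and use $\operatorname{tr}\mathcal Y=\operatorname{tr}((R(\theta^\circ)+\mathcal C^\top\mathcal C)X)$. In both cases,
$$|R(\theta^\circ)|+|K-K^*(\theta^\circ)|^2=O(\xi).$$
Consequently, as $\rho\to0$, the gain tends to $K^*(\theta_{\rm tr})$ and the Lyapunov matrix tends to $X^*$ or $Q$.

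Changing row $i$ of $\Delta(\theta^\circ)$ by $\delta^\top$ lowers $R$ by $\mathrm{He}(\alpha y^\top)$ plus a positive semidefinite matrix. In the two cases,
$$(\alpha,y)=\big(\mathbf e_i,\ \mathcal A\mathcal X[I\ \ K^\top]\delta\big)\quad\text{and}\quad(\alpha,y)=\big(\mathcal A^\top\mathcal Y\mathbf e_i,\ [I\ \ K^\top]\delta\big).$$
Let $y_\perp$ be the component of $y$ orthogonal to $\alpha$. Since $n\ge2$ and $\mathcal A^*\ne0$, we can choose $i$ so that both $\alpha$ and the map $\delta\mapsto y_\perp$ are nonzero in the limit. Some admissible $\delta$ then has $|y_\perp|\ge c'r$ and $|y|=O(\rho)$, for a constant $c'>0$. As $R$ remains positive definite,
$$|R(\theta^\circ)|\ge\lambda_{\max}\big(\mathrm{He}(\alpha y^\top)\big)=\alpha^\top y+|\alpha||y|\ge\frac{|\alpha||y_\perp|^2}{2|y|}.$$
This proves $\xi\ge cr^2/\rho$. ∎

Under Assumption 3, we have $r>0$ almost surely. With probability tending to one, $r\ge1/(N\log N)$ and $\rho=O(\log N/N)$. For infinity-norm bounds and the hypotheses of Theorem 3(a) and Proposition 1, the designs therefore compare as follows.

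| Design | Certified $\gamma^2$ minus $\gamma_{\rm opt}^2$, for large $N$ |
|---|---|
| Diagonal multipliers [1] | bounded away from zero, possibly infinite |
| Any common Lyapunov certificate | positive almost surely; at least $c/(N\log^3N)$ with probability tending to one |
| LMI (4) | zero almost surely |

## VII. Conclusion

The LMI (4) is never more conservative than the multiplier condition of [1]. Under the stated regularity and excitation assumptions, and for tight pointwise bounds on random noise, it almost surely becomes necessary and sufficient after finitely many samples. A polynomial bound on the data length is proved only for infinity-norm bounds, and its exponents are not optimized. We make no exactness claim for overestimated noise bounds, $\mathcal H_\infty$ performance or nonlinear uncertainties.

## References

[1] J. Berberich, C. W. Scherer, F. Allgöwer, "Combining prior knowledge and data for robust controller design," arXiv:2009.05253.

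[2] H. J. van Waarde, M. K. Camlibel, M. Mesbahi, "From noisy data to feedback controllers: non-conservative design via a matrix S-lemma," arXiv:2006.00870.

[3] H. Huang, M. K. Camlibel, H. J. van Waarde, "A new noise model for data-driven control: generalized Frobenius norm bounds," arXiv:2606.28557.

[4] A. Bisoffi, C. De Persis, P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems Control Lett.* 154, 2021.

[5] T. Kaminaga, H. Sasahara, "Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control," arXiv:2611.02553.

[6] C. Wang, D. Angeli, "Data-driven synthesis of robust positively invariant sets from noisy data," arXiv:2603.22460.

[7] C. W. Scherer, C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.* 107, 2006.

[8] J. Miller, T. Dai, M. Sznaier, "Data-driven stabilizing and robust control of discrete-time linear systems with error in variables," arXiv:2210.13430.

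[9] Y. Oishi, "A region-dividing approach to robust semidefinite programming and its error bound," METR 2006-10, University of Tokyo, 2006.

[10] C. W. Scherer, "Relaxations for robust linear matrix inequality problems with verifications for exactness," *SIAM J. Matrix Anal. Appl.* 27, 2005.

[11] M. C. de Oliveira, J. C. Geromel, J. Bernussou, "Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems," *Int. J. Control* 75, 2002.

[12] J. W. Helton, I. Klep, S. McCullough, "The matricial relaxation of a linear matrix inequality," arXiv:1003.0908.

[13] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis," arXiv:2309.14648.

[14] H. Xu, Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," arXiv:2406.00574.

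[15] D. A. Spielman, S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM* 51, 2004.

[16] E. Bach, S. Huiberts, "Optimal smoothed analysis of the simplex method," arXiv:2504.04197.

[17] O. L. Mangasarian, R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.* 17, 1979.

[18] M. P. Friedlander, S. Kubal, Y. Plan, M. S. Scott, "Average-case thresholds for exact regularization of linear programs," arXiv:2510.13083.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

## Appendix

We use two consequences of Assumption 3 throughout.

First, for every unit vector $f$ and measurable $\psi\ge0$,
$$\int\psi\,d\mu\le\Lambda\sup_\zeta\int_{\mathbb R}\psi(\zeta+sf)\,ds.\tag{10}$$
To prove this, let $\psi$ be bounded and let $c<\infty$ be the supremum. The function $\Psi(\zeta)=\int_{-\infty}^0\psi(\zeta+sf)\,ds$ takes values in $[0,c]$. Hence, for $\zeta\sim\mu$,
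$$\int_0^t\mathbb E\psi(\zeta+sf)\,ds=\mathbb E[\Psi(\zeta+tf)-\Psi(\zeta)]\le c\Lambda t.$$
The integrand is continuous in $s$, so dividing by $t$ and letting $t\to0$ gives (10). Monotone convergence covers unbounded $\psi$. In particular,
$$\mu(|f^\top\zeta|\le t)\le2\Lambda t.\tag{11}$$

Second, the density of $(\nu_i,b_i)$ is within a factor $2\Lambda^2$ of a *reference law*. Under this law, $b_i$ is uniform on $(0,b_0)$ and, independently, $\nu_i$ is uniform on $\{\pm\mathbf e_l\}$ or on the unit sphere. Indeed, for uniform noise the two variables are independent, and the density of $b_i$ is proportional to $(1-b)^{n_d-1}\in[1/2,1]$.

### A. Proof of Lemma 2

(a) Let $h=\lceil2\Lambda\log N\rceil$. Criticality is a sequence of independent events, and $N\pi\ge8\log N$ for large $C_1$. By Chernoff's inequality, the counts for all lengths in $[N,2N]$ lie in $\mathcal J$, except with probability $2/N$. The probability that one of the first $2N$ samples is critical at a time at most $h$, or within $h$ steps of another critical time, is at most $(h+1)\pi+2Nh\pi^2\lesssim1/N$.

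Condition on a pattern of critical times without these defects, and let $k$ be one of them. All earlier critical samples are $\mathcal F_{k-h}$-measurable. Given $\mathcal F_{k-h}$ and the pattern, $d_k$ has the critical law and is independent of $\zeta_k$.

The pattern affects the law of $\zeta_k$ only through the event that the times $k-h,\dots,k-1$ are not critical. This event has conditional probability at least $1-h\pi$. The law of $\zeta_k$ is therefore within $h\pi+\Lambda e^{-h/\Lambda}\lesssim1/N$ of $\mu$ in total variation.

Summing over the at most $4N\pi$ critical times, the whole list is within distance $\lesssim1/N$ of an ideal sample. A union bound over its initial segments proves (a).

(b) We use a covering argument, as in [13]. Fix $|\theta|=\rho$ and work under the reference law. The variable $|E(\theta)^\top\nu_i|^2$ has mean $|E(\theta)|^2/n_d$ and is at most $|E(\theta)|^2$. Thus $|E(\theta)^\top\nu_i|\ge\rho/\Lambda^2$ with probability at least $1/(2\Lambda)$.

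Put $\tau=1/(8\Lambda^3)$. By (11) and the symmetry of $\nu_i$, we have $a_i^\top\theta\ge2\tau\rho$ with probability at least $1/(8\Lambda)$. Independently, $b_i\le\tau\rho$ with probability $\tau/\Lambda^2$. Under the actual law, it follows that
$$\mathbb P(a_i^\top\theta-b_i\ge\tau\rho)\ge\Lambda^{-C_2}$$
for an absolute constant $C_2$ that does not depend on $C_1$.

Take a net of the sphere $|\theta|=\rho$ with mesh $\tau\rho/(2\Lambda^2)$ and at most $(1+4\Lambda^2/\tau)^p$ points. Each net point violates some constraint by at least $\tau\rho$, except with total probability
$$(1+4\Lambda^2/\tau)^p\exp(-j\Lambda^{-C_2}).$$
Since $j\ge\Lambda^{C_1}\log N$, this is at most $1/N$ for large $C_1$. The convex set $\mathcal P$ then misses the sphere and contains zero. ∎

### B. Proof of Lemma 3

With probability $1-(\Lambda\log N)^C/N$, no $d_i$ has two entries of modulus greater than $1-b_0$. On this event, $\mathcal P\subseteq\{|\theta|<\rho\}$ implies $\Theta'=\mathcal P$. It suffices to find a sharp point of $\mathcal P$.

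Let $\varphi(y)$ be the Euclidean projection of $y$ onto $\mathcal P$, so that $y-\varphi=\sum_i\lambda_ia_i$ with multipliers $\lambda_i\ge0$. Let $V(y)$ be the orthogonal projector onto the orthogonal complement of the active normals.

Call the data *regular* if the active normals are linearly independent and their multipliers are positive. For fixed $y$ and fixed normals, regularity fails only for $(b_1,\dots,b_j)$ in a finite union of hyperplanes. At regular data, the active set is locally constant, $\varphi$ is smooth in all data, and $\partial\varphi/\partial y=V$.

*Step 1: an averaged derivative bound.* Let $f_{il}$ be the derivative of $a_i$ with respect to the $l$-th entry of $\zeta_i$. Thus $f_{il}^\top\theta=-\nu_i^\top E(\theta)\mathbf e_l$ and $|f_{il}|\le\Lambda$. We claim that, for each fixed $y$,
$$\mathbb E\big[\lambda_i|Vf_{il}|^2\,\mathbf 1_{\{|\varphi|<\rho\}}\big]\le6\Lambda^4\rho.\tag{12}$$

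Freeze all data except this entry $s\in[-\Lambda,\Lambda]$ and $b=b_i\in(0,b_0)$. Write $f=f_{il}$ and $v(s,b)=f^\top\varphi$. At a regular point, differentiate in the direction $(ds,db)=(1,v)$.

The active equations show that $d\varphi$ is orthogonal to all active normals. Applying $V$ to the derivative of $\varphi=y-\sum_k\lambda_ka_k$ then gives $d\varphi=-\lambda_iVf$. Therefore
$$\partial_sv+v\,\partial_bv=-\lambda_i|Vf|^2.\tag{13}$$

Let $\bar v$ be $v$ clipped to $[-\Lambda\rho,\Lambda\rho]$. It is semialgebraic, and it is continuous because zero is strictly feasible. By the monotonicity and cell decomposition theorems [19], its restrictions to lines parallel to the axes have a uniformly bounded number of smooth monotone pieces. Its partial derivatives are thus integrable, and the fundamental theorem of calculus applies along these lines.

For almost all frozen data, (13) gives
$$\iint\lambda_i|Vf|^2\,\mathbf 1_{\{|v|<\Lambda\rho\}}\,ds\,db=-\iint\Big(\partial_s\bar v+\tfrac12\partial_b(\bar v^2)\Big)\,ds\,db\le2\Lambda\rho b_0+\Lambda^3\rho^2=3\Lambda\rho b_0.$$

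Note that $|\varphi|<\rho$ implies $|v|<\Lambda\rho$. Let $\psi(\zeta_i)$ be the conditional expectation of the integrand in (12) given $\zeta_i$, set to zero for $|\zeta_i|>\Lambda$. Comparison with the reference law bounds its integral along every line parallel to $\mathbf e_l$ by $6\Lambda^3\rho$. Now (10) proves (12).

*Step 2: projections of distant points are vertices.* Put $\sigma=\sqrt{c_0\rho}$, $t=\rho/\sigma$ and $\eta=N^{-1/6}$. Let $\mathcal G$ be the event that $\mathcal P\subseteq\{|\theta|<\rho\}$ and $\min_ib_i\ge\eta\rho$. Its complement has probability $\lesssim\eta$.

Fix $y$ with $|y-tg|\le2p\rho$. Suppose that $\mathcal G$ occurs and $V(y)\ne0$. Choose a unit vector $\delta\in\operatorname{im}V$ and take $\delta'$ from (6). Then $|\delta'|\le\Lambda|E(\delta)|\le\Lambda^2$. Since $\sigma\le1/(6\Lambda^4)$ for the $N$ under consideration,
$$\frac t{2\Lambda}\le\delta'^\top(y-\varphi)=\sum_i\lambda_ia_i^\top\delta'\le\Lambda\sum_i\lambda_i|E(\delta)^\top\nu_i|.$$
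Moreover, $\sum_i\lambda_ib_i=\varphi^\top(y-\varphi)\le\rho|y|\le2\Lambda t\rho$, so $\sum_i\lambda_i\le2\Lambda t/\eta$. By the Cauchy–Schwarz inequality,
$$\sum_{i,l}\lambda_i|Vf_{il}|^2\ge\sum_i\lambda_i|E(\delta)^\top\nu_i|^2\ge\frac{\eta t}{8\Lambda^5}.$$
Markov's inequality and (12) yield
$$\mathbb P\big(\mathcal G,\ V(y)\ne0\big)\lesssim\frac\rho{\eta t}=\frac\sigma\eta.\tag{14}$$

*Step 3: nearby points have the same projection.* Put $\theta^\circ=\varphi(tg)$. If constraint $i$ is inactive at $\theta^\circ$, then $\theta^\circ$ is also the projection computed without that constraint. The latter is independent of sample $i$. The density bound for $b_i$ therefore shows that all inactive constraints have slack greater than $\eta\rho$, except with probability $2j\eta\lesssim\eta$.

Consider the $2p$ points $y=tg\pm2p\rho\,\mathbf e_l$. The projection is Lipschitz, and almost surely the data are regular at almost every point of the segment from $tg$ to $y$. Integrating $\partial\varphi/\partial y=V$ along this segment and using (14) gives
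$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|\varphi(y)-\theta^\circ|\big]\lesssim\rho\sigma/\eta.$$
Thus, except with probability $\lesssim\eta+\sigma/\eta^2\lesssim N^{-1/6}$, the slack bound holds and all $2p$ points satisfy $V(y)=0$ and $|\varphi(y)-\theta^\circ|\le\eta\rho/\Lambda^2$.

Every constraint that is active at $\varphi(y)$ is then active at $\theta^\circ$. The normals of these constraints span $\mathbb R^p$, so $\varphi(y)=\theta^\circ$.

The normal cone of $\mathcal P$ at $\theta^\circ$ consequently contains all points $tg-\theta^\circ\pm2p\rho\,\mathbf e_l$. Their convex hull contains the ball of radius $\rho$ around $tg$. Hence
$$t\,g^\top(\theta-\theta^\circ)+\rho|\theta-\theta^\circ|\le0\quad\text{for all }\theta\in\mathcal P,$$
and $\theta^\circ$ is $\sigma$-sharp. ∎

### C. Proof of Lemma 4

Constants in this proof may depend on the problem. Put $\tau=N^{-1/(2p)}$. For a unit vector $\delta$, the spectral norm of $E(\delta)$ is bounded below. Since $\nu_i$ has a bounded density on the sphere, $\mathbb P(|E(\delta)^\top\nu_i|\le\sqrt\tau)=O(\sqrt\tau)$ uniformly in $\delta$. Together with (11), this gives $\mathbb P(|a_i^\top\delta|\le\tau)=O(\sqrt\tau)$.

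For $|I|\le p-2$ and $i\notin I$, the span of $g$ and $(a_l)_{l\in I}$ lies in a hyperplane that is independent of $a_i$. By a union bound, $a_i$ has distance at least $\tau$ from this span for all such $i$ and $I$, except with probability $O(\sqrt\tau\log^pN)$. The volumes of the corresponding parallelepipeds then satisfy
$$\operatorname{vol}\big(g,(a_l)_{l\in I}\big)\ge|g|\tau^{p-1}\quad\text{whenever }|I|\le p-1.\tag{15}$$

Assume also the event in Lemma 2(b), and let $\theta^\circ$ maximize $g^\top\theta$ on $\Theta'$. The outer normals $a_i'$ of the active constraints are given by
$$a_i'^\top\delta=-(d_i-E(\theta^\circ)\zeta_i)^\top E(\delta)\zeta_i,$$
so $|a_i'-a_i|=O(\rho)$. As $\rho=o(\tau^{p-1})$, inequality (15) holds for these normals with half the right-hand side.

Zero is strictly feasible. The optimality conditions and Carathéodory's theorem therefore give $g=\sum_{i\in I}\lambda_ia_i'$ with positive coefficients and linearly independent normals. The volume bound forces $|I|=p$.

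The set $\Theta'-\theta^\circ$ lies in the simplicial cone $\{\delta\mid a_i'^\top\delta\le0,\ i\in I\}$. Let $\delta^i$ be its unit generator orthogonal to all $a_l'$ with $l\in I\setminus\{i\}$. Then $-g^\top\delta^i$ is the distance from $g$ to the span of those normals. By the volume bound, this distance is at least $c\tau^{p-1}$ for a constant $c>0$.

For $\delta=\sum_i\alpha_i\delta^i$ with $\alpha_i\ge0$, it follows that
$$-g^\top\delta\ge c\tau^{p-1}\sum_i\alpha_i\ge c\tau^{p-1}|\delta|.$$
Finally, $c^2\tau^{2p-2}=c^2N^{-1+1/p}\ge c_0\rho$ for large $N$, so $\theta^\circ$ is $\sqrt{c_0\rho}$-sharp. ∎
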